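\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Synchronizing discrete-time linear systems via several fixed
networks: exact criteria and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical discrete-time linear time-invariant systems are considered
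whose outputs are exchanged over several fixed networks (layers) that
need not commute. Necessary and sufficient conditions, involving only
the matrices of one system, are obtained for a given coupling to
synchronize arrays of every size over all connected layers. For
undirected and for balanced layers the condition is a frequency-wise
linear matrix inequality, and it is decidable. For directed layers it
is a frequency-wise bound on a 1-radius, and it is undecidable already
for two layers and neutrally stable systems. Design is then studied
when only the union of the directed layers is connected. For neutrally
stable systems detectable from the output of each layer, constant gains
that work for all such networks may fail to exist, whereas finite
impulse response filters always exist. An algorithm for the filters and
a dual result are given.
\end{abstract}

\section{Introduction}

The members of a large array seldom interact in only one way. Neurons
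are joined by electrical as well as chemical synapses. A vehicle may
sense the positions of some vehicles and receive the velocities of
others. Each kind of interaction has its own graph, called a {\em
layer}, and acts through its own part of the state. The survey
\cite{boccaletti14} describes many such situations.

For a single layer, the stability of synchronization is well
understood. Triangularizing the coupling matrix splits the array into
small systems, one for each eigenvalue \cite{wu95,pecora98,fax04}. A
test on one system, the {\em master stability} test, therefore settles
the matter for all networks with eigenvalues in a given region, whatever
their size. One can even design without knowing the network. Tuna
\cite{tuna08} showed that every neutrally stable detectable linear
system has an output gain under which its copies synchronize on all
connected directed networks; see also \cite{tuna09}.

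With several layers the splitting is lost, because the coupling matrices
have in general no common triangular form. It can be recovered for
commuting layers and for some other special structures
\cite{sorrentino12,berner21}. Otherwise one works with coupled equations
whose number grows with the array \cite{delgenio16}, or with a
perturbative approximation of them \cite{delgenio22}. On the design
side, Tuna \cite{tuna16} extended his theorem to links that carry
different outputs, under the assumption that each link works in the same
way in both directions.

In this paper we find the exact substitute for the master stability
test when the systems are linear and time-invariant, the layers are
fixed, and no relation between the layers is assumed. Like the classical
test it concerns a whole class of networks, of all sizes at once. There
are three results.

First, a coupling synchronizes all networks in a class if and only if
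one matrix is stable and a number $\mu$, computed from the transfer
matrices of one system, is at most one at every frequency
(Theorems~\ref{thm:main} and \ref{thm:connected}). The layers may be
undirected, balanced, or directed, and each case has its own $\mu$. They
may be merely connected, or obey the quantitative bounds of
Section~\ref{sec:assumptions}. Directed layers of which only the union
is connected are covered too, with one more stability condition for each
layer.

Second, the undirected and balanced criteria are decidable, but no
algorithm decides whether a given coupling synchronizes all pairs of
connected directed layers (Theorem~\ref{thm:undecidable}). This is so
although every array in question is linear and time-invariant. In
particular, the directed criterion cannot be replaced by any finite,
effectively constructed list of eigenvalue tests or matrix inequalities.

Third, we determine what becomes of the theorem of \cite{tuna08} when
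the arcs of a connected directed network carry different outputs. With
constant gains it fails, already for planar rotations
(Theorem~\ref{thm:static}). With finite impulse response filters it
holds for every neutrally stable system that is detectable from each of
the outputs (Theorem~\ref{thm:filter}). Thus a finite memory removes the
symmetry assumption of \cite{tuna16} in discrete time.

The three numbers $\mu$ are not new. The directed one is, up to
normalization, the 1-radius, whose invariant norms and convex bodies are
due to Protasov \cite{protasov97}. The other two are the scaled bounds
of robust control \cite{fan91}, known to be exact for suitable
operator-valued uncertainties \cite{poolla95,meinsma00,ball16}. Our step
is to show that finite, fixed graphs with nonnegative weights attain
them. A criterion of related form, with the ordinary joint spectral
radius, is known for heterogeneous strings \cite{rodonyi19}. Our
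undecidability proof follows the line of \cite{paterson70,blondel00} and
is closest to \cite{protasov10}, where common invariant cones are
related to the 1-radius and their existence is shown to be undecidable.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:pre} constructs the worst networks.
The criteria follow in Section~\ref{sec:main}, and their decidability is
studied in Section~\ref{sec:decide}. Section~\ref{sec:design} treats
design and Section~\ref{sec:dual} its dual.

\section{Notation and definitions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and the matrix norm it
induces, $\rho(\cdot)$ for the spectral radius, $X^{*}$ for the
conjugate transpose, $X^{\dagger}$ for the pseudoinverse, and $\otimes$
for the Kronecker product. A square matrix is {\em Schur} if its
spectral radius is less than one and {\em neutrally stable} if its
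powers are bounded. Pair $(C,A)$ is {\em detectable} if $Cx\neq0$ for
every eigenvector $x$ of $A$ whose eigenvalue has modulus at least one.
The vector of ones in $\Real^{p}$ is $\one$, and $J:=\one\one^{T}/p$.

An {\em interconnection} is a matrix
$\Lambda=[\lambda_{ij}]\in\Real^{p\times p}$, $p\geq2$, with nonnegative
entries, positive diagonal, and unit row sums. Its graph has an arc from
$i$ to $j$ when $\lambda_{ij}>0$. The graph, and $\Lambda$, are {\em
connected} if some node can be reached from every node. Equivalently,
the eigenvalue $1$ of $\Lambda$ is simple. Interconnections
$\Lambda_{1},\ldots,\Lambda_{d}$ of the same size are {\em collectively
connected} if the union of their graphs is connected.

A real square matrix $X=[x_{ij}]$ is of {\em type} $\dir$ if its row
sums are equal, of type $\bal$ if all its row and column sums are equal,
and of type $\sym$ if it is moreover symmetric. For interconnections the
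types correspond to directed, {\em balanced}, and undirected networks.
The symbol $\star$ stands for any one of the three. A matrix of any type
induces a linear map $\bar{X}$ on $\Complex^{p}/\mathrm{span}\{\one\}$.
We measure it by
\[
\tau_{\dir}(X):=\frac12\max_{i,j}\sum_{k}|x_{ik}-x_{jk}|\,,\qquad
\tau_{\bal}(X)=\tau_{\sym}(X):=|X(I-J)|\,.
\]
The first is the ergodicity coefficient, that is, the norm of $\bar X$
induced by $\osc f:=\max_{i}f_{i}-\min_{i}f_{i}$ on real vectors
\cite{seneta81}. An interconnection has $\tau_{\dir}\leq1$, strictly if
all its entries are positive. A balanced interconnection has
$\tau_{\bal}<1$ exactly when it is connected, as one sees from the
symmetric interconnection $\Lambda^{T}\Lambda$.

Let $T=(T_{1},\ldots,T_{d})$ be a tuple in $\Complex^{n\times n}$. For a
word $w=s_{1}\cdots s_{k}$ of length $\#w=k$, put
$T_{w}:=T_{s_{1}}\cdots T_{s_{k}}$. The empty word gives $I$. The {\em
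1-radius} of $T$ is
\[
\mu_{\dir}(T):=\lim_{k\to\infty}\Big(\sum_{\#w=k}|T_{w}|\Big)^{1/k}.
\]
The sums are submultiplicative, so the limit exists and equals the
infimum over $k\geq1$. It is unchanged by transposition and by a common
similarity.

Given $\gamma>0$ and Hermitian matrices $P_{s}\geq0$ and $G_{s}$,
consider the Hermitian form in $v=(v_{1},\ldots,v_{d})\in\Complex^{nd}$
\begin{equation}\label{eqn:form}
q(v):=\sum_{s=1}^{d}\Big(\gamma^{2}v_{s}^{*}P_{s}v_{s}-x^{*}P_{s}x
+\im(x^{*}G_{s}v_{s})\Big),\qquad x:=\sum_{s=1}^{d}T_{s}v_{s}\,.
\end{equation}
Let $\mu_{\sym}(T)$ be the infimum of those $\gamma$ for which some
$P_{s}$, $G_{s}$ make $q$ positive definite. Define $\mu_{\bal}(T)$ in
the same way with all $G_{s}=0$. For fixed $\gamma$ this is a linear
matrix inequality of size $nd$. It is feasible for large $\gamma$, and
it stays feasible when $\gamma$ is increased.

\section{Problem statement}\label{sec:problem}

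\subsection{Systems under study}

The array consists of $p$ systems with $d$ outputs each,
\begin{equation}\label{eqn:system}
x_{i}^{+}=Ax_{i}+u_{i}\,,\qquad y_{i}^{s}=C_{s}x_{i}\,,\qquad
i=1,\ldots,p,\quad s=1,\ldots,d,
\end{equation}
where $x_{i},u_{i}\in\Real^{n}$. Output $s$ travels over layer $s$,
which is a fixed interconnection $\Lambda_{s}=[\lambda_{ij}^{s}]$.
System $i$ receives the signals
\[
e_{i}^{s}:=\sum_{j=1}^{p}\lambda_{ij}^{s}(y_{j}^{s}-y_{i}^{s})\,.
\]
Under the feedback $u_{i}=\sum_{s}L_{s}e_{i}^{s}$, and with
$K_{s}:=L_{s}C_{s}$, we obtain
\begin{equation}\label{eqn:array}
x_{i}^{+}=Ax_{i}+\sum_{s=1}^{d}K_{s}\sum_{j=1}^{p}
\lambda_{ij}^{s}(x_{j}-x_{i})\,.
\end{equation}
We allow arbitrary real $K_{s}$ in \eqref{eqn:array}, so that input
matrices and controller states can be absorbed into the model. The array
{\em synchronizes} if $x_{i}(k)-x_{j}(k)\to0$ for all $i,j$ and all
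initial conditions. This happens exactly when
\[
\bar{M}:=I\otimes A+\sum_{s}(\bar{\Lambda}_{s}-I)\otimes K_{s}
\]
is Schur.

\subsection{Assumptions made}\label{sec:assumptions}

What is known about layer $s$ is expressed by numbers $c_{s}\geq0$ and
$r_{s}>0$ with $c_{s}+r_{s}\leq1$. Class $\G_{\star}$ consists of all
tuples $(\Lambda_{1},\ldots,\Lambda_{d})$ of interconnections of type
$\star$, of any common size, such that
\[
\tau_{\star}(\Lambda_{s}-c_{s}I)<r_{s}\,,\qquad s=1,\ldots,d.
\]
For undirected layers this says that the eigenvalues of
$\bar\Lambda_{s}$ lie in the interval $(c_{s}-r_{s},\,c_{s}+r_{s})$. If
all $c_{s}=0$ and $r_{s}=1$, then $\G_{\sym}$ and $\G_{\bal}$ consist of
all tuples of connected undirected and connected balanced layers,
respectively.

The criteria need no assumption on $A$ and $K_{s}$. For design
(Sections~\ref{sec:design} and \ref{sec:dual}) we assume the following.
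\medskip

\noindent
{\bf (A1)} The powers of $A$ are bounded.\\
{\bf (A2)} Each pair $(C_{s},A)$ is detectable.

\subsection{Objectives}

We ask three questions. {\em For which $A,K_{1},\ldots,K_{d}$ does
\eqref{eqn:array} synchronize for all members of $\G_{\star}$, for all
connected layers, or for all collectively connected layers? Can this be
decided by an algorithm? Under {\rm(A1)} and {\rm(A2)}, is there one
linear feedback law that works for all collectively connected layers?}

\section{A preliminary result}\label{sec:pre}

In this section $T$ is a fixed tuple of complex matrices. For matrices
$X_{s}=[x_{ij}^{s}]$ of any type, the map
$I-\sum_{s}\bar{X}_{s}\otimes T_{s}$ is singular exactly when there are
$\xi_{1},\ldots,\xi_{p}\in\Complex^{n}$, not all equal, and
$b\in\Complex^{n}$ such that
\begin{equation}\label{eqn:null}
\xi_{i}=b+\sum_{s}T_{s}\sum_{j}x_{ij}^{s}\xi_{j}\,,\qquad i=1,\ldots,p.
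\end{equation}
We want to know when some network makes this possible. The first lemma
is essentially in \cite{protasov97}. We prove the form that we need.

\begin{lemma}\label{lem:norm}
If $\mu:=\mu_{\dir}(T)>0$, then there is a nonzero seminorm $\nu$ on
$\Complex^{1\times n}$ with $\sum_{s}\nu(\phi T_{s})=\mu\nu(\phi)$ for
all $\phi$.
\end{lemma}

\begin{proof}
For $\gamma>\mu$ the sum over all words
$\nu_{\gamma}(\phi):=\sum_{w}\gamma^{-\#w}|\phi T_{w}|$ is a norm, and
\[
\sum_{s}\nu_{\gamma}(\phi T_{s})=\gamma(\nu_{\gamma}(\phi)-|\phi|)\,.
\]
Let $m_{\gamma}$ be its maximum on the unit sphere. Summing over the
coordinate rows gives $nm_{\gamma}\geq\sum_{k}(\mu/\gamma)^{k}$, so
$m_{\gamma}\to\infty$ as $\gamma\downarrow\mu$. The norms
$\nu_{\gamma}/m_{\gamma}$ are 1-Lipschitz and have maximum one on the
sphere. Along some sequence $\gamma\downarrow\mu$ they converge
uniformly there, and the limit is the required $\nu$.
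\end{proof}

The next lemma places any finite set of strict contractions inside
balanced networks, on a common invariant subspace.

\begin{lemma}\label{lem:realize}
Let $Y_{1},\ldots,Y_{d}\in\Real^{N\times N}$, $N\geq2$, satisfy
$|Y_{s}|<1$. There exist $p$, a matrix $U\in\Real^{p\times N}$ with
$U^{T}\one=0$ and $U^{T}U=pI$, and balanced interconnections $\Pi_{s}$
with positive entries such that $\Pi_{s}U=UY_{s}$ for all $s$. If the
$Y_{s}$ are symmetric, the $\Pi_{s}$ can be taken symmetric.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ with $|Y_{s}|\leq\theta$ for all $s$. A diagonal
matrix with entries in $[-1,1]$ is a convex combination of diagonal sign
matrices. By the singular value decomposition, $Y_{s}^{T}/\theta$ is
therefore the mean of a random orthogonal matrix $O_{s}$. In the
symmetric case we use the spectral decomposition and get $O_{s}^{2}=I$.

Let $\omega$ be uniform on the sphere of radius $\sqrt{N}$ in
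$\Real^{N}$ and independent of the $O_{s}$. It has mean zero and
covariance $I$. Given $\varepsilon>0$, partition the sphere into cells
$S_{1},\ldots,S_{p}$ of equal measure and diameter at most
$\varepsilon$. (The spherical angles of $\omega$ are independent. Cut
the range of each into many intervals of equal probability.) Define
$\Pi_{s}^{0}$ by its entries
\[
p\cdot\mathrm{Prob}\{\omega\in S_{i},\ O_{s}\omega\in S_{j}\}\,.
\]
Since $O_{s}\omega$ is uniform, $\Pi_{s}^{0}$ has unit row and column
sums. If $O_{s}^{2}=I$, then $(\omega,O_{s}\omega)$ and
$(O_{s}\omega,\omega)$ have the same law, so $\Pi_{s}^{0}$ is symmetric.

Below, the constants in $O(\cdot)$ depend only on $N$. Let the $i$th row
of $U_{0}$ be the mean of $\omega^{T}$ given $\omega\in S_{i}$. Then
$U_{0}^{T}\one=0$ and $U_{0}^{T}U_{0}/p=I+O(\varepsilon)$. For small
$\varepsilon$ put $U:=U_{0}(U_{0}^{T}U_{0}/p)^{-1/2}$. We have
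$U^{T}\one=0$ and $U^{T}U=pI$, and the $i$th row of $U$ is within
$O(\varepsilon)$ of every point of $S_{i}$. The mean of
$\theta(O_{s}\omega)^{T}$ given $\omega$ is $\omega^{T}Y_{s}$. Hence all
rows of
\[
R_{s}:=UY_{s}-\theta\Pi_{s}^{0}U
\]
are $O(\varepsilon)$. Also $\one^{T}R_{s}=0$. We remove this error by
means of
\[
E_{s}:=p^{-1}(R_{s}U^{T}+UR_{s}^{T})-p^{-2}U(R_{s}^{T}U)U^{T}.
\]
This matrix satisfies $E_{s}U=R_{s}$, has zero row and column sums, and
has entries $O(\varepsilon/p)$. In the symmetric case
$R_{s}^{T}U=pY_{s}-\theta U^{T}\Pi_{s}^{0}U$ is symmetric, and hence so
is $E_{s}$. For small $\varepsilon$ the matrices
$\Pi_{s}:=\theta\Pi_{s}^{0}+(1-\theta)J+E_{s}$ have positive entries and
all the other stated properties.
\end{proof}

The rest of the paper builds on the following alternative.

\begin{theorem}\label{thm:key}
Let $\star\in\{\dir,\bal,\sym\}$.
\begin{enumerate}
\item[(a)] If $\mu_{\star}(T)\leq1$, then
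$I-\sum_{s}\bar{X}_{s}\otimes T_{s}$ is nonsingular for all matrices
$X_{s}$ of type $\star$ with $\tau_{\star}(X_{s})<1$.
\item[(b)] If $\mu_{\star}(T)>1$, then
$I-\sum_{s}\bar{\Pi}_{s}\otimes T_{s}$ is singular for some
interconnections $\Pi_{s}$ of type $\star$ with positive entries.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Directed case.} The $k$th power of $\sum_{s}\bar{X}_{s}\otimes
T_{s}$ is $\sum_{\#w=k}\bar{X}_{w}\otimes T_{w}$. Since $\tau_{\dir}$ is
an induced norm, it follows that
\begin{equation}\label{eqn:radius}
\rho\Big(\sum_{s}\bar{X}_{s}\otimes T_{s}\Big)
\leq\mu_{\dir}(T)\max_{s}\tau_{\dir}(X_{s})\,.
\end{equation}
This proves (a).

For (b), take $\mu>1$ and $\nu$ from Lemma~\ref{lem:norm} and let
\[
\B:=\{\xi\in\Complex^{n}:|\phi\xi|\leq\nu(\phi)\ \text{for all }\phi\}\,.
\]
This set is compact, convex, and symmetric about the origin. By the
Hahn--Banach theorem $\max_{\xi\in\B}\re\phi\xi=\nu(\phi)$, so
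$\B\neq\{0\}$. Comparing support functions gives the identity of sets
$T_{1}\B+\cdots+T_{d}\B=\mu\B$.

Put $\theta:=\mu^{-1/2}<1$. Choose a finite set
$\{\xi_{1},\ldots,\xi_{p}\}\subset\B$, symmetric about the origin, whose
convex hull contains $\theta\B$. As $\B=\theta\sum_{s}T_{s}(\theta\B)$,
there are nonnegative matrices $\Pi_{s}^{0}$ with unit row sums such
that
\[
\xi_{i}=\theta\sum_{s}T_{s}\sum_{j}(\Pi_{s}^{0})_{ij}\,\xi_{j}\,.
\]
The $\xi_{j}$ sum to zero and are not all zero. Hence \eqref{eqn:null}
holds, with $b=0$, for $\Pi_{s}:=\theta\Pi_{s}^{0}+(1-\theta)J$.

{\em Balanced and symmetric cases.} To prove (a), let $Y_{s}^{T}$ be the
matrix of $X_{s}$ in a real orthonormal basis of $\one^{\perp}$. Choose
$\gamma>1$ with $\gamma|Y_{s}|\leq1$ for all $s$, and then $P_{s},G_{s}$
that make \eqref{eqn:form} positive definite. A null vector of
$I-\sum_{s}\bar{X}_{s}\otimes T_{s}$ can be written as a matrix $Z\neq0$
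with
\begin{equation}\label{eqn:Z}
Z=\sum_{s}T_{s}ZY_{s}\,.
\end{equation}
Put $V_{s}:=ZY_{s}$ and stack these blocks into a matrix $V$, which is
nonzero. The sum of $q$ over the columns of $V$ is
\begin{equation}\label{eqn:trace}
\sum_{s}\Big(\tr\big[P_{s}(\gamma^{2}V_{s}V_{s}^{*}-ZZ^{*})\big]
+\im\tr\big[G_{s}V_{s}Z^{*}\big]\Big)\,.
\end{equation}
The first trace is nonpositive. The second is real, because either
$G_{s}=0$ or $V_{s}Z^{*}=ZY_{s}Z^{*}$ is Hermitian. This contradicts
positive definiteness.

To prove (b), fix $\gamma$ with $1<\gamma<\mu_{\star}(T)$. The
admissible forms \eqref{eqn:form} make up a convex cone that misses the
open cone of positive definite forms. By separation there is a nonzero
positive semidefinite matrix $VV^{*}$, $V\in\Complex^{nd\times N}$, whose
trace pairing with every admissible form is nonpositive. Let $V_{s}$ be
the blocks of $V$ and put $Z:=\sum_{s}T_{s}V_{s}$. Then
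\eqref{eqn:trace} is nonpositive for all admissible $P_{s},G_{s}$.
Therefore
\[
\gamma^{2}V_{s}V_{s}^{*}\leq ZZ^{*},
\]
so that $Z\neq0$. In the symmetric case $V_{s}Z^{*}$ is, in addition,
Hermitian.

We claim that $V_{s}=ZY_{s}$ for some $Y_{s}$ with
$|Y_{s}|\leq1/\gamma$, which is Hermitian in the symmetric case. In the
balanced case $Y_{s}:=Z^{\dagger}V_{s}$ does it. The symmetric case is an
instance of Krein's extension theorem \cite{krein47}, and can be seen as
follows. Put
\[
Z':=[Z\ \ 0]\,,\qquad
V':=[\gamma V_{s}\ \ (ZZ^{*}-\gamma^{2}V_{s}V_{s}^{*})^{1/2}]\,.
\]
Then $(Z'+V')(Z'-V')^{*}=0$. Let $O$ be the Hermitian reflection that
fixes the rows of $Z'+V'$ and negates the rows orthogonal to them. It
satisfies $Z'O=V'$. Its leading $N\times N$ block, divided by $\gamma$,
is the required $Y_{s}$.

We now have \eqref{eqn:Z} with complex $Y_{s}$. It remains true under
the replacements
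\[
Z\mapsto[Z\ \ \mathrm{i}Z]\,,\qquad
Y_{s}\mapsto\begin{bmatrix}\re Y_{s}&-\im Y_{s}\\
\im Y_{s}&\re Y_{s}\end{bmatrix},
\]
where real and imaginary parts are taken entrywise. The new $Y_{s}$ are
real, have the same norms, and are symmetric if the old ones were
Hermitian. Apply Lemma~\ref{lem:realize} to their transposes. Then
$U^{T}\Pi_{s}^{T}=Y_{s}U^{T}$, and so
$ZU^{T}=\sum_{s}T_{s}(ZU^{T})\Pi_{s}^{T}$. The columns of $ZU^{T}$ sum
to zero, are not all zero, and satisfy \eqref{eqn:null} with $b=0$.
\end{proof}

\section{Synchronization via several layers}\label{sec:main}

We return to array \eqref{eqn:array} and define
\begin{equation}\label{eqn:FT}
F:=A-\sum_{s}(1-c_{s})K_{s}\,,\qquad
T_{s}(z):=r_{s}(zI-F)^{-1}K_{s}\,.
\end{equation}
The main criterion reads as follows.

\begin{theorem}\label{thm:main}
Let $\star\in\{\dir,\bal,\sym\}$. Array \eqref{eqn:array} synchronizes
for every member of $\G_{\star}$ if and only if
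\begin{equation}\label{eqn:criterion}
F\ \text{is Schur}\quad\text{and}\quad
\mu_{\star}(T(z))\leq1\ \text{for all }|z|=1\,.
\end{equation}
\end{theorem}

\begin{proof}
With $X_{s}:=(\Lambda_{s}-c_{s}I)/r_{s}$, put
$\bar{M}_{t}:=I\otimes F+t\sum_{s}r_{s}\bar{X}_{s}\otimes K_{s}$. Then
$\bar{M}_{1}=\bar{M}$, and for $z$ outside the spectrum of $F$
\begin{equation}\label{eqn:factor}
zI-\bar{M}_{t}=(I\otimes(zI-F))
\Big(I-t\sum_{s}\bar{X}_{s}\otimes T_{s}(z)\Big)\,.
\end{equation}
Suppose \eqref{eqn:criterion} holds. By Theorem~\ref{thm:key}(a), no
$\bar{M}_{t}$ with $t\in[0,1]$ has an eigenvalue on the unit circle.
Since $\bar{M}_{0}$ is Schur, so is $\bar{M}_{1}$.

Conversely, the layers $c_{s}I+(1-c_{s})J$ form a member of
$\G_{\star}$ with $\bar{M}=I\otimes F$. Hence $F$ must be Schur. If
$\mu_{\star}(T(z))>1$ for some $|z|=1$, take $\Pi_{s}$ from
Theorem~\ref{thm:key}(b) and set
\[
\Lambda_{s}:=c_{s}I+r_{s}\Pi_{s}+(1-c_{s}-r_{s})J\,.
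\]
These are interconnections of type $\star$, and
$\tau_{\star}(\Lambda_{s}-c_{s}I)=r_{s}\tau_{\star}(\Pi_{s})<r_{s}$. By
\eqref{eqn:factor}, $z$ is an eigenvalue of $\bar{M}$.
\end{proof}

Applied to $A/\beta$ and $K_{s}/\beta$, where $\beta>0$, the theorem
tells whether $\rho(\bar{M})<\beta$ throughout $\G_{\star}$. It therefore
also gives the worst convergence rate over the class.

A connected directed layer may have $\tau_{\dir}=1$, so such layers need
a further argument. We follow the sets of extreme agents, as is
customary in consensus theory \cite{moreau05}.

\begin{theorem}\label{thm:connected}
In \eqref{eqn:FT} and \eqref{eqn:criterion} let $\star=\dir$, and let
$c_{s}=0$ and $r_{s}=1$ for all $s$.
\begin{enumerate}
\item[(a)] Array \eqref{eqn:array} synchronizes for all tuples of
connected layers if and only if \eqref{eqn:criterion} holds.
\item[(b)] It synchronizes for all collectively connected tuples if and
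only if \eqref{eqn:criterion} holds and every $A-K_{s}$ is Schur.
\end{enumerate}
\end{theorem}

\begin{proof}
The members of $\G_{\dir}$ have connected layers, so
\eqref{eqn:criterion} is necessary in both parts. Taking $\Lambda_{s}=J$
and all other layers equal to $I$ gives $\bar{M}=I\otimes(A-K_{s})$.
This completes the necessity in (b).

Now assume \eqref{eqn:criterion} and let the layers be collectively
connected. For $t\in[0,1)$ the layers $t\Lambda_{s}+(1-t)J$ form a member
of $\G_{\dir}$. By continuity $\rho(\bar{M})\leq1$. Suppose $\bar{M}$ has
an eigenvalue $z$ with $|z|=1$.

Bring the $T_{s}(z)$ to a common block triangular form in which each
tuple of diagonal blocks is irreducible, that is, has no nontrivial
common invariant subspace. By \eqref{eqn:factor},
$I-\sum_{s}\bar{\Lambda}_{s}\otimes B_{s}$ is singular for one such tuple
$B$. We have $\mu_{\dir}(B)\leq\mu_{\dir}(T(z))\leq1$, and
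\eqref{eqn:radius} gives $\mu_{\dir}(B)=1$. Let $\nu$ be the seminorm of
Lemma~\ref{lem:norm} for $B$. Its kernel is invariant under all $B_{s}$,
so $\nu$ is a norm.

Take $\xi_{i}$ that solve \eqref{eqn:null} for $B$ and the
$\Lambda_{s}$. For a row vector $\phi$, let $f_{\phi}\in\Real^{p}$ have
entries $\re\phi\xi_{i}$. Then
\begin{equation}\label{eqn:f}
f_{\phi}=(\re\phi b)\one+\sum_{s}\Lambda_{s}f_{\phi B_{s}}\,.
\end{equation}
Scale the solution so that $\osc f_{\phi}\leq\nu(\phi)$ for all $\phi$,
with equality for some $\phi\neq0$. Call a nonzero $\phi$ {\em tight} if
equality holds. Let $S^{+}(\phi)$ and $S^{-}(\phi)$ be the sets of nodes
where $f_{\phi}$ is largest and smallest.

If $\phi$ is tight, $i\in S^{+}(\phi)$, and $i'\in S^{-}(\phi)$, then
\eqref{eqn:f} gives
\begin{align*}
\nu(\phi)&=\sum_{s}\big((\Lambda_{s}f_{\phi B_{s}})_{i}
-(\Lambda_{s}f_{\phi B_{s}})_{i'}\big)\\
&\leq\sum_{s}\osc f_{\phi B_{s}}\leq\sum_{s}\nu(\phi B_{s})=\nu(\phi)\,.
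\end{align*}
Equality holds term by term. So whenever $\phi B_{s}\neq0$, this vector
is tight, and every arc of layer $s$ that starts in $S^{\pm}(\phi)$ ends
in $S^{\pm}(\phi B_{s})$. As the diagonals are positive, we have in
particular $S^{\pm}(\phi)\subset S^{\pm}(\phi B_{s})$.

Fix a tight $\phi$ for which the disjoint sets
$S^{\pm}:=S^{\pm}(\phi)$ have the largest total size. By induction,
every nonzero $\phi B_{w}$ is tight and has the same sets $S^{\pm}$. By
irreducibility the $\phi B_{w}$ span all row vectors. Hence, if
$B_{s}\neq0$, then $\phi B_{w}B_{s}\neq0$ for some $w$, and no arc of
layer $s$ leaves $S^{+}$ or $S^{-}$. A connected graph cannot have two
disjoint nonempty sets that no arc leaves. Since $\mu_{\dir}(B)=1$, some
$B_{s}$ is nonzero, and that layer is not connected. This proves (a).

For (b), connectedness of the union forces $B_{s}=0$ for some $s$. Let
$\Sigma:=\sum_{t}B_{t}$, and fix $i\in S^{+}$ and $i'\in S^{-}$. We have
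$\re\phi B_{w}(\xi_{i}-\xi_{i'})=\nu(\phi B_{w})$ for every $w$. Summing
over the words of length $k$ yields
\[
\re\phi\Sigma^{k}(\xi_{i}-\xi_{i'})=\nu(\phi)>0\,,\qquad k=0,1,\ldots
\]
The powers of $\Sigma$ are bounded, because $\Sigma$ does not increase
$\nu$. If $I-\Sigma$ were invertible, their partial sums would be
bounded as well, contrary to the last identity. Hence $1$ is an
eigenvalue of $\Sigma=\sum_{t\neq s}B_{t}$, and so of
$\sum_{t\neq s}T_{t}(z)$. This means that $z$ is an eigenvalue of
$F+\sum_{t\neq s}K_{t}=A-K_{s}$, which is therefore not Schur.
\end{proof}

We keep $c_{s}=0$ and $r_{s}=1$ for the rest of this section. For $d=1$,
$\mu_{\dir}$ is the spectral radius and \eqref{eqn:criterion} is the
classical test: $A+(\lambda-1)K_{1}$ is Schur for all $|\lambda|<1$.

The directed criterion is also explicit when every output is scalar and
$K_{s}=L_{s}C_{s}\neq0$. Put $h_{st}(z):=C_{s}(zI-F)^{-1}L_{t}$. Up to two
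positive end factors, $|T_{w}(z)|$ is the product of the $|h_{st}(z)|$
over consecutive letters of $w$. Therefore
\begin{equation}\label{eqn:scalar}
\mu_{\dir}(T(z))=\rho\big(\,[\,|h_{st}(z)|\,]_{s,t=1}^{d}\big)\,.
\end{equation}
This is a frequency-wise counterpart of the robustness condition of
\cite{khammash91}.
\medskip

\noindent{\bf Example 1.} Commuting layers are not the worst ones, even
among undirected layers. Let
\[
K_{1}=\frac{1}{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
K_{2}=\frac{1}{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
A=K_{1}+K_{2}\,.
\]
Here $A$ is orthogonal and $F=0$. For commuting connected layers the
eigenvalues of $\bar{M}$ have the form
$\pm((\lambda_{1}^{2}+\lambda_{2}^{2})/2)^{1/2}$ with $|\lambda_{s}|<1$,
so the array synchronizes. However, \eqref{eqn:Z} holds for $T(1)$ with
$Z=I$ and $Y_{s}=K_{s}$. Lemma~\ref{lem:realize} thus gives two connected
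undirected layers on which the array does not synchronize.
\medskip

\noindent{\bf Example 2.} Directed layers can be worse than balanced
ones. Let $A$ be the planar rotation by $\theta$, and let
$C_{1}=[1\ \,0]$, $C_{2}=[0\ \,1]$, and $L_{s}=AC_{s}^{T}$. Together the
$L_{s}$ form the gain of \cite{tuna08} for the output $y=x$. Then
$\bar{M}=(I\otimes A)\sum_{s}\bar{\Lambda}_{s}\otimes C_{s}^{T}C_{s}$,
which has norm less than one for all connected balanced layers. But
\eqref{eqn:scalar} gives $\mu_{\dir}=|\cos\theta|+|\sin\theta|$. When
$\sin2\theta\neq0$, some pair of connected directed layers prevents
synchronization.

\section{Decidability}\label{sec:decide}

For $\star=\bal$ and $\star=\sym$, condition \eqref{eqn:criterion} says
that $F$ is Schur and that for all $|z|=1$ and all $\gamma>1$ a matrix
inequality has a solution. This is a first-order statement about real
numbers. For rational data it is decidable by Tarski's theorem
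\cite{tarski51}, and so is the existence of gains $L_{s}$ that satisfy
it. The 1-radius can be approximated to any accuracy \cite{morris16}.
Nevertheless the directed case is different.

\begin{theorem}\label{thm:undecidable}
Let $d=2$ and let $A,K_{1},K_{2}$ be given rational matrices. Each of
the following questions is undecidable.
\begin{enumerate}
\item[(a)] Does \eqref{eqn:array} synchronize for all pairs of connected
layers?
\item[(b)] Does it synchronize for all collectively connected pairs?
\item[(c)] Are there real coupling strengths $\sigma_{1},\sigma_{2}$ such
that, with $\sigma_{s}K_{s}$ in place of $K_{s}$, it synchronizes for all
pairs of layers with $\tau_{\dir}(\Lambda_{s})<1/2$?
\end{enumerate}
Questions {\rm(a)} and {\rm(b)} are undecidable even for neutrally
stable $A$ of order $60$.
\end{theorem}

\begin{proof}
We reduce from Post's correspondence problem. Let $g,h$ be morphisms
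from words over $\{2,\ldots,6\}$ to words over $\{1,2\}$. Whether
$g(w)=h(w)$ for some nonempty $w$ is undecidable \cite{neary15}. Call
such a $w$ a {\em solution}.

Write $[y]$ for the value of the word $y$ in base three, which
determines $y$. As in \cite{paterson70}, put
\[
N_{a}:=\begin{bmatrix}3^{\#g(a)}&0&0\\0&3^{\#h(a)}&0\\
{[g(a)]}&{[h(a)]}&1\end{bmatrix},\qquad a=2,\ldots,6.
\]
The last row of $N_{w}$ is $([g(w)],[h(w)],1)$. Let
$M_{a}:=\diag(N_{a}\otimes N_{a},\,0)$, of order ten. With
$\iota:=(0,0,1)^{T}$ and $\delta:=(1,-1,0)^{T}$, define
\[
\alpha:=\begin{bmatrix}\iota\otimes\iota\\1\end{bmatrix},\qquad
\beta:=\begin{bmatrix}2\delta\otimes\delta-\iota\otimes\iota\\2
\end{bmatrix},\qquad f(w):=\alpha^{T}M_{w}\beta\,.
\]
Then $f=1$ on the empty word, and $f(w)=2([g(w)]-[h(w)])^{2}-1$ on all
other words. So $f(w)=-1$ if $w$ is a solution, and $f(w)\geq1$ if not.

For rational $\varepsilon>0$ with $\varepsilon\sum_{a}|M_{a}|<1$, let
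\[
\eta:=\Big(I-\varepsilon\sum_{a}M_{a}\Big)^{-1}\beta\,,\qquad
S:=\alpha^{T}\eta=\sum_{w}\varepsilon^{\#w}f(w)\,.
\]
The number $S$ is rational and tends to one as $\varepsilon\to0$. Take
$\varepsilon$ so small that $S>0$. Put $B_{1}:=\beta\alpha^{T}/S$ and
$B_{a}:=\varepsilon M_{a}$ for $a\geq2$. Define the matrices of order $60$
\[
K_{1}:=\begin{bmatrix}0&0\\I_{50}&0\end{bmatrix},\qquad
K_{2}:=E\,[B_{1}\ \cdots\ B_{6}]\,,\qquad A:=K_{1}+K_{2}\,,
\]
where $E:=[I_{10}\ \ 0]^{T}$.

Since $\sum_{a}B_{a}\eta=\eta$, the block companion matrix $A$ has the
eigenvalue one. As $\varepsilon\to0$ its characteristic polynomial tends
to $z^{59}(z-1)$. For small $\varepsilon$, therefore, the other $59$
eigenvalues lie in the open unit disc and $A$ is neutrally stable. All
the requirements on $\varepsilon$ can be checked, so repeated halving
finds a suitable value.

With $c_{s}=0$ and $r_{s}=1$ we have $F=0$ and $T_{s}(z)=K_{s}/z$. Thus
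\eqref{eqn:criterion} reads $\mu_{\dir}(K)\leq1$. We show that this holds
exactly when there is no solution.

The inequality $\mu_{\dir}(K)\leq1$ means that $\sum_{w}t^{\#w}|K_{w}|$
converges for all $t\in(0,1)$. Observe that $K_{1}^{6}=0$ and
$K_{2}K_{1}^{a-1}E=EB_{a}$. For a word $v$ over $\{1,\ldots,6\}$, let
$\ell(v)$ be the sum of its letters. Replacing each letter $a$ of $v$ by
$2\,1^{a-1}$ gives a word $\hat v$ of length $\ell(v)$ with
$K_{\hat v}E=EB_{v}$. Every nonzero product $K_{w}$ that is not a power of
$K_{1}$ has the form $K_{1}^{j}K_{\hat v}K_{2}K_{1}^{j'}$ with
$j,j'\leq5$. Hence our series converges exactly when
\begin{equation}\label{eqn:series}
\sum_{v}t^{\ell(v)}|B_{v}|
\end{equation}
does. The words without the letter $1$ contribute a finite amount to
\eqref{eqn:series}. Every other word is uniquely
$v=w_{0}1w_{1}1\cdots1w_{k}$, with $k\geq1$ and the $w_{i}$ over
$\{2,\ldots,6\}$. Because $B_{1}$ has rank one,
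\[
|B_{v}|=S^{-k}\,|B_{w_{0}}\beta|\,|\alpha^{T}B_{w_{k}}|
\prod_{0<i<k}\varepsilon^{\#w_{i}}|f(w_{i})|\,.
\]
Summing over the $w_{i}$ leaves a geometric series in $k$ with ratio
\[
\Theta(t):=\frac{t}{S}\sum_{w}t^{\ell(w)}\varepsilon^{\#w}|f(w)|\,.
\]
This function is continuous and strictly increasing on $[0,1]$. So
\eqref{eqn:series} converges for all $t<1$ if and only if
$\Theta(1)\leq1$, that is,
\[
\sum_{w}\varepsilon^{\#w}|f(w)|\leq\sum_{w}\varepsilon^{\#w}f(w)\,.
\]
This holds exactly when there is no solution. Part (a) now follows from
Theorem~\ref{thm:connected}(a).

If there is no solution, then $S>1$. In that case $A-K_{2}=K_{1}$ is
nilpotent and $A-K_{1}=K_{2}$ has spectral radius $1/S<1$. Part (b)
follows from Theorem~\ref{thm:connected}(b).

For (c) take the matrices
\[
2\diag(A,1,1)\,,\qquad2\diag(K_{1},1,0)\,,\qquad2\diag(K_{2},0,1)
\]
and use Theorem~\ref{thm:main} with $c_{s}=0$ and $r_{s}=1/2$. Each of
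the last two coordinates forms an array of its own. For these arrays
\eqref{eqn:criterion} requires $|2-2\sigma_{s}|+|\sigma_{s}|\leq1$, which
forces $\sigma_{1}=\sigma_{2}=1$. With these strengths $F=0$, and
\eqref{eqn:criterion} is again equivalent to $\mu_{\dir}(K)\leq1$.
\end{proof}

For each fixed $p$, question (a) is decidable by Tarski's theorem.
Consequently, no computable function of $A,K_{1},K_{2}$ bounds the size
of the smallest connected directed layers on which synchronization
fails, when it does fail.

\section{Synchronization via filtered output feedback}\label{sec:design}

We turn to the last objective. Assumption (A2) cannot be avoided, since
all the arcs may belong to one layer. For $d=1$, (A1) and (A2) guarantee
a constant gain \cite{tuna08}. The directed criterion shows that for
$d=2$ they do not.

\begin{theorem}\label{thm:static}
Let $A$ be the planar rotation by $\theta$, where $\sin2\theta\neq0$, and
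let $C_{1}=[1\ \,0]$ and $C_{2}=[0\ \,1]$. Then {\rm(A1)} and {\rm(A2)}
hold, but there are no $L_{1},L_{2}\in\Real^{2}$ for which
\eqref{eqn:array} synchronizes for all collectively connected pairs.
\end{theorem}

\begin{proof}
The assumptions hold because $A$ is orthogonal, with eigenvectors
$(1,\pm\mathrm{i})^{T}$ for distinct eigenvalues. Suppose such gains
exist, and let $z_{0}:=e^{\mathrm{i}\theta}$. We have
\[
\det(zI-A+\gamma_{1}K_{1}+\gamma_{2}K_{2})
=\chi_{0}(z)+\gamma_{1}\chi_{1}(z)+\gamma_{2}\chi_{2}(z)
+\gamma_{1}\gamma_{2}\det[L_{1}\ L_{2}]\,,
\]
where $\chi_{0}(z)=(z-z_{0})(z-\bar{z}_{0})$ and
$\chi_{s}(z)=C_{s}(zI-A^{T})L_{s}$.

Let all the arcs belong to layer $s$. By the case $d=1$ of
Theorem~\ref{thm:connected}, $A-\gamma K_{s}$ is Schur whenever
$|1-\gamma|<1$. In particular $\chi_{s}(z_{0})\neq0$. For small $\gamma$
this matrix has the eigenvalue
$z_{0}(1-\kappa_{s}\gamma)+O(\gamma^{2})$, where
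$\kappa_{s}:=\chi_{s}(z_{0})/(z_{0}^{2}-1)$. Letting $\gamma\to0$ along
each direction of the open right half-plane shows that $\kappa_{s}$ is
real and positive.

The map $L\mapsto C_{s}(z_{0}I-A^{T})L$ is injective on $\Real^{2}$ and
sends $2AC_{s}^{T}$ to $z_{0}^{2}-1$. Hence
$L_{s}=2\kappa_{s}AC_{s}^{T}$, and with $F=A-K_{1}-K_{2}$
\[
\Delta:=\det(z_{0}I-F)
=(\kappa_{1}+\kappa_{2})(z_{0}^{2}-1)+4\kappa_{1}\kappa_{2}\,.
\]
Let $h_{st}:=h_{st}(z_{0})$. At $z_{0}$ the first determinant of this
proof equals $\Delta\det(I-[h_{st}]\diag(1-\gamma_{1},1-\gamma_{2}))$.
Taking $(\gamma_{1},\gamma_{2})$ equal to $(0,1)$, $(1,0)$, and $(0,0)$
gives
\begin{gather*}
1-h_{11}=\kappa_{2}(z_{0}^{2}-1)/\Delta\,,\qquad
1-h_{22}=\kappa_{1}(z_{0}^{2}-1)/\Delta\,,\\
(1-h_{11})(1-h_{22})=h_{12}h_{21}\,.
\end{gather*}
By Theorem~\ref{thm:connected} and \eqref{eqn:scalar}, the matrix
$[\,|h_{st}|\,]$ has spectral radius at most one. So $|h_{ss}|\leq1$ and
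\[
0<|1-h_{11}|\,|1-h_{22}|=|h_{12}h_{21}|\leq(1-|h_{11}|)(1-|h_{22}|)\,.
\]
This forces $|1-h_{11}|=1-|h_{11}|$, so $h_{11}$ is real. Then
$\Delta/(z_{0}^{2}-1)$ is real, and hence so is $z_{0}^{2}$. This
contradicts $\sin2\theta\neq0$.
\end{proof}

The obstruction is a phase error at the natural frequency of the
systems. We remove it with filters that make all layers act alike, to
first order, at each natural frequency. For a polynomial
$L_{s}(z)=\sum_{\ell}L_{s,\ell}z^{-\ell}$ in $z^{-1}$, consider the
feedback
\begin{equation}\label{eqn:filter}
u_{i}(k)=\sum_{s}\sum_{\ell}L_{s,\ell}\,e_{i}^{s}(k-\ell)\,,
\end{equation}
with arbitrary stored values for negative times. Let $D>0$ bound the
total weight that a system gives to the others,
\begin{equation}\label{eqn:D}
\sum_{s}\sum_{j\neq i}\lambda_{ij}^{s}\leq D\quad\text{for all }i\,.
\end{equation}
The choice $D=d$ is valid for all layers.

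\begin{algorithm}\label{alg:L}
Let $A$ and $C_{s}$ satisfy {\rm(A1)} and {\rm(A2)}. If $A$ is Schur, put
$L_{s}(z):=0$. Otherwise proceed as follows.
\smallskip

\noindent{\em Step 1:} Choose real coordinates, the same for all $s$, in
which $A=\diag(Q,G)$ with $Q$ orthogonal and $G$ Schur. Let $H_{s}$ be
the block of $C_{s}$ that corresponds to $Q$. Let $z_{1},\ldots,z_{m}$ be
the distinct eigenvalues of $Q$ and $P_{1},\ldots,P_{m}$ the orthogonal
projections onto their eigenspaces. Choose $g\in(0,1]$, the same for all
$s$, such that $|z_{\ell}-z_{\ell'}|\geq2g$ for $\ell\neq\ell'$.
\smallskip

\noindent{\em Step 2:} Let $R_{s}(z)$ be the polynomial in $z^{-1}$ of
degree less than $2m$ with
\[
R_{s}(z_{\ell})=(H_{s}P_{\ell})^{\dagger}\,,\qquad
R_{s}'(z_{\ell})=0\,,\qquad\ell=1,\ldots,m.
\]
(It is unique. Its coefficients are real, since the data are invariant
under conjugation.)
\smallskip

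\noindent{\em Step 3:} Choose $\beta_{s}\geq1$ such that, for all $\ell$
and all $|z|\geq1$,
\[
|R_{s}(z_{\ell})H_{s}|\leq\beta_{s}\,,\qquad
|(R_{s}(z)-R_{s}(z_{\ell}))H_{s}|
\leq\beta_{s}\min\{|z-z_{\ell}|^{2},1\}\,.
\]
(The difference is bounded on $|z|\geq1$ and has a double zero at
$z_{\ell}$.)
\smallskip

\noindent{\em Step 4:} Put $\varepsilon_{s}:=g/(100D\beta_{s})$ and
$L_{s}(z):=\varepsilon_{s}\begin{bmatrix}QR_{s}(z)\\0\end{bmatrix}$.
\end{algorithm}

\begin{theorem}\label{thm:filter}
Assume {\rm(A1)} and {\rm(A2)}. Apply to systems \eqref{eqn:system} the
feedback \eqref{eqn:filter} given by Algorithm~\ref{alg:L}. For all
collectively connected layers that satisfy \eqref{eqn:D} and all initial
conditions, there is a solution $\bar{x}(\cdot)$ of $x^{+}=Ax$ such that
$x_{i}(k)-\bar{x}(k)\to0$ exponentially for every $i$.
\end{theorem}

\begin{proof}
The part of each state that corresponds to $G$ receives no input. It
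decays exponentially and acts on the remaining part as a decaying
disturbance. It suffices to show that the delay equation of the
remaining part, taken modulo synchronized states, has no characteristic
root with $|z|\geq1$. Indeed, the differences $x_{i}-x_{j}$ and the
inputs $u_{i}$ then decay exponentially. As $Q$ is orthogonal, the
variation of constants formula yields $\bar{x}(\cdot)$.

Suppose $z$ is such a root, and put
$\kappa_{ij}^{s}:=\varepsilon_{s}\lambda_{ij}^{s}$. There are vectors
$\xi_{i}$, not all equal, and a vector $b$ with
\begin{equation}\label{eqn:root}
(zQ^{-1}-I)\xi_{i}=b+\sum_{s}\sum_{j\neq i}\kappa_{ij}^{s}
R_{s}(z)H_{s}(\xi_{j}-\xi_{i})\,.
\end{equation}
By \eqref{eqn:D} and Step~4,
\begin{equation}\label{eqn:small}
\sum_{s}\sum_{j\neq i}\kappa_{ij}^{s}\beta_{s}\leq g/100\,.
\end{equation}

Let $z_{\ell}$ be an eigenvalue of $Q$ nearest to $z$, and let
$\mathcal{E}$ be its eigenspace. Put $\zeta:=z/z_{\ell}$ and
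$\eta:=\min\{|\zeta-1|^{2},1\}$. By subtracting a common vector from the
$\xi_{i}$ we may assume that $b=0$ if $\eta>0$, and that
$b\in\mathcal{E}$ if $\eta=0$. We then scale so that
$\max_{i}|\xi_{i}|=1$. Write $\xi_{i}=a_{i}+a_{i}'$ with
$a_{i}\in\mathcal{E}$ and $a_{i}'\perp\mathcal{E}$.

By (A2), $H_{s}$ is injective on $\mathcal{E}$. Hence
$R_{s}(z_{\ell})H_{s}$ is a projection onto $\mathcal{E}$, in general an
oblique one. It has norm at most $\beta_{s}$ and differs from
$R_{s}(z)H_{s}$ by at most $\beta_{s}\eta$. All the other eigenvalues of
$Q$ are at distance at least $g$ from $z$. Therefore the component of
\eqref{eqn:root} orthogonal to $\mathcal{E}$, together with
\eqref{eqn:small}, gives
\[
|a_{i}'|\leq\eta/50\quad\text{for all }i\,.
\]
The component in $\mathcal{E}$ reads
\begin{equation}\label{eqn:inE}
(\zeta-1)a_{i}=b+\sum_{s}\sum_{j\neq i}\kappa_{ij}^{s}(a_{j}-a_{i})
+\delta_{i}\,,
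\end{equation}
where
\[
|\delta_{i}|\leq\frac{g}{100}\Big(\frac{2\eta}{50}+2\eta\Big)
\leq\frac{3\eta}{100}\,.
\]

Suppose $\eta>0$. Choose $i$ for which $|a_{i}|$ is largest, so that
$|a_{i}|\geq49/50$. Put
$\kappa:=\sum_{s}\sum_{j\neq i}\kappa_{ij}^{s}\leq1/100$. Then
\eqref{eqn:inE} gives $|\zeta-1+\kappa|\leq\kappa+\eta/30$. On the other
hand, $|\zeta|\geq1$ implies
\begin{align*}
|\zeta-1+\kappa|^{2}
&=(1-\kappa)|\zeta-1|^{2}+\kappa|\zeta|^{2}-\kappa(1-\kappa)\\
&\geq(1-\kappa)\eta+\kappa^{2}>(\kappa+\eta/30)^{2},
\end{align*}
which is a contradiction.

Suppose $\eta=0$. Then $\xi_{i}=a_{i}$ and $\delta_{i}=0$. With the
$\xi_{i}$ stacked into $\xi$, equation \eqref{eqn:inE} becomes
\[
((\Lambda-I)\otimes I)\xi=-\one\otimes b\,,\qquad
\Lambda:=I+\sum_{s}\varepsilon_{s}(\Lambda_{s}-I)\,.
\]
By \eqref{eqn:small}, $\Lambda$ is an interconnection. Its graph is the
union of the layers, so $\bar{\Lambda}-I$ is invertible. Hence the
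$\xi_{i}$ are all equal, which is again a contradiction.
\end{proof}

The filter of layer $s$ depends only on $A$, $C_{s}$, and $D$. In
particular, let $\Lambda$ be any connected interconnection, and let each
arc $(i,j)$, $i\neq j$, carry its own output matrix $C_{ij}$ with
$(C_{ij},A)$ detectable. Regard each arc as a layer. Then $D=1$ is valid,
and the array synchronizes when the filter of each arc is computed from
$A$ and $C_{ij}$ alone.

\section{Dual problem}\label{sec:dual}

Finally, let every layer carry the full state but act through its own
input matrix:
\begin{equation}\label{eqn:dual}
x_{i}^{+}=A^{T}x_{i}+\sum_{s}C_{s}^{T}u_{i}^{s}\,,\qquad
e_{i}^{s}=\sum_{j}\lambda_{ij}^{s}(x_{j}-x_{i})\,.
\end{equation}
Transposing the closed loop does not reduce this to the previous
section, since $\Lambda_{s}^{T}$ need not be an interconnection. The
exact criterion supplies the missing step.

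\begin{theorem}\label{thm:dual}
Assume {\rm(A1)} and {\rm(A2)}, and compute $L_{s}(z)$ by
Algorithm~\ref{alg:L} with $D=d$. Under the feedback
$u_{i}^{s}(k)=\sum_{\ell}L_{s,\ell}^{T}e_{i}^{s}(k-\ell)$, systems
\eqref{eqn:dual} synchronize for all collectively connected layers.
\end{theorem}

\begin{proof}
Append the samples stored by the filters \eqref{eqn:filter} to the state
of \eqref{eqn:system}. The result has the form \eqref{eqn:array}, with
matrices $\hat{A}$ and $\hat{K}_{s}$. The appended state is a shift
register. Eliminating it shows that, for any square matrices $Y_{s}$ of a
common size, the nonzero eigenvalues of
$I\otimes\hat{A}+\sum_{s}Y_{s}\otimes\hat{K}_{s}$ are the nonzero roots of
\begin{equation}\label{eqn:det}
\det\Big(zI-I\otimes A-\sum_{s}Y_{s}\otimes L_{s}(z)C_{s}\Big)\,.
\end{equation}

By Theorem~\ref{thm:filter} the enlarged array synchronizes for all
collectively connected layers. It therefore satisfies the conditions of
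Theorem~\ref{thm:connected}(b). These conditions survive the
transposition of all the matrices. Indeed, in the notation of that
theorem, the matrices $(zI-F^{T})^{-1}K_{s}^{T}$ are the transposes of
$(zI-F)T_{s}(z)(zI-F)^{-1}$, so they have the same 1-radius as $T(z)$.

Hence $I\otimes\hat{A}^{T}+\sum_{s}(\bar{\Lambda}_{s}-I)\otimes
\hat{K}_{s}^{T}$ is Schur for all collectively connected layers. So
\eqref{eqn:det} with $Y_{s}=(\bar{\Lambda}_{s}-I)^{T}$ has no root with
$|z|\geq1$. The transpose of the matrix in \eqref{eqn:det} is the
characteristic matrix of the closed loop \eqref{eqn:dual} modulo
synchronized states, and the claim follows.
\end{proof}

\end{document}
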